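\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\problem}[3]{\begin{center}\fbox{\parbox{0.95\textwidth}{%
{\sc #1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3}}\end{center}}

\begin{document}

\title{A Short Proof That Minimax Almost-Stability Is Intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a matching market cannot be made stable, one may hope at least to spread the blocking pairs thinly. Glitzner and Manlove proved that deciding whether every agent can be kept to at most one blocking pair is {\sf NP}-complete in three settings: {\sc Stable Roommates} with lists of length at most 10, {\sc Stable Roommates} with complete lists, and perfect matchings in {\sc Stable Marriage} with lists of length at most 3.

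We derive all three results from one short reduction. It has no variable gadgets, it is specified by four types of preference list, and each direction of its correctness takes one paragraph. The passage to roommates uses five agents who rank one another cyclically, and it lowers the list length from 10 to 7. The argument extends, with longer lists, to every fixed positive bound on the number of blocking pairs per agent. For the bound one, a further gadget gives hardness for roommates with lists of length at most 4, which is best possible.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Two agents block a matching if both would gain by pairing up with each other. Such pairs cannot always be avoided. An instance of {\sc Stable Roommates} may have no stable matching \cite{GS}, and in {\sc Stable Marriage} with incomplete lists every matching of maximum size may be unstable \cite{BMM}. We write {\sc sri} and {\sc smi} for these two models, with incomplete lists allowed.

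Glitzner and Manlove \cite{GM} proposed to judge a matching by the largest number of blocking pairs that contain any one agent. Their main result is that the first step beyond stability is already hard: it is {\sf NP}-complete to decide whether this number can be held to one. The result has since been used to prove hardness in markets with capacities \cite{G}. Its proof consists of a reduction for {\sc sri} built from three kinds of gadget, a modification of that reduction for complete lists, and a separate reduction for {\sc smi} whose correctness rests on \cite{BMM}. Our aim is to replace these by one argument that can be checked in a few minutes.

\subsection{Our Contributions}

We prove that it is {\sf NP}-complete to decide whether there is a matching with at most one blocking pair per agent
\begin{itemize}
    \item among the perfect matchings of an {\sc smi} instance with lists of length at most 3 (Theorem~\ref{thm:smi});
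    \item in an {\sc sri} instance with lists of length at most 7 (Theorem~\ref{thm:sri});
    \item in an {\sc sri} instance with complete lists (Theorem~\ref{thm:sri}).
\end{itemize}
These statements contain Theorems 4.4, 4.1 and 4.2 of \cite{GM}, respectively. The only outside result they use is the {\sf NP}-completeness of {\sc (2,2)-e3-sat}, which is also the starting point of \cite{GM}.

Three observations make the proof short.
\begin{enumerate}
    \item \emph{Truth values need not be encoded.} Each clause selects one of its literals, and being selected uses up the one blocking pair that the literal's agent may have. A single edge between two complementary occurrences then prevents both from being selected. So there are no variable gadgets, and we never have to list the matchings of a gadget.
    \item \emph{Cyclic preferences force an agent to be matched.} Under such preferences an unmatched agent blocks with a member of every matched pair. This replaces the nested preference cycles of \cite{GM} and the induction that analyses them.
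    \item \emph{The matchings that we build are perfect.} The lists can therefore be completed arbitrarily, with no change to any gadget.
\end{enumerate}

We also give two extensions, on which the main proof does not depend. Both problems remain {\sf NP}-complete for every fixed bound $k\geq 1$. This is known \cite[Theorems 4.6 and 4.7]{GM}, but our {\sc sri} lists have length at most $2k+5$, rather than length exponential in $k$ (Theorem~\ref{thm:k}). For $k=1$, a different forcing gadget, verified in five cases, brings the {\sc sri} list length down to the optimal value 4 (Theorem~\ref{thm:four}).

\subsection{Structure of the Paper}

Section~\ref{sec:background} fixes terminology and credits the ideas that we borrow. The main proof occupies Section~\ref{sec:structure} and Sections~\ref{sec:smi} and~\ref{sec:sri}. Section~\ref{sec:k} treats larger bounds, Section~\ref{sec:short} treats shorter lists, and Section~\ref{sec:conclusion} concludes.

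\section{Background}
\label{sec:background}

\subsection{Formal Definitions}

\begin{definition}[Instances]
An {\sc sri} \emph{instance} is a finite set of agents, each with a strictly ordered list of some of the other agents, written from best to worst. We require that $a$ lists $b$ exactly when $b$ lists $a$, and then call the pair $\{a,b\}$ \emph{acceptable}. The lists are \emph{complete} if all pairs are acceptable. An {\sc smi} \emph{instance} is an {\sc sri} instance whose acceptable pairs form a bipartite graph.
\end{definition}

\begin{definition}[Matchings and blocking pairs]
A \emph{matching} $M$ is a set of disjoint acceptable pairs. It is \emph{perfect} if it matches every agent. An acceptable pair \emph{blocks} $M$ if each of its members is unmatched or prefers the other member to its partner in $M$. We call $M$ \emph{$k$-good} if every agent is in at most $k$ blocking pairs.
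\end{definition}

We use two facts throughout. An agent matched to its first choice is in no blocking pair. An agent not matched to its first choice is always willing to block with that choice.

Berman, Karpinski and Scott \cite{BKS} proved that the following problem is {\sf NP}-complete.

\problem{(2,2)-e3-sat}{A CNF formula $B$ with three literals per clause, in which each variable has exactly two positive and exactly two negative occurrences.}{Is $B$ satisfiable?}

\subsection{Related Work}

Stable matchings always exist in {\sc smi} and can be found in polynomial time \cite{GS}. Their existence in {\sc sri} can be decided in polynomial time \cite{Irving}. Minimising the total number of blocking pairs is {\sf NP}-hard, both in {\sc sri} \cite{ABM} and over the maximum-cardinality matchings in {\sc smi} \cite{BMM}.

Several of our ingredients come from earlier work. Our eight agents per clause form the clause gadget of Bir\'o, Manlove and Mittal \cite{BMM}, which is reused in \cite{GM}. Those papers join the clause gadgets to variable gadgets, whereas we join them to one another. Reading satisfiability as a consistent choice of one literal per clause goes back to Karp's reduction to {\sc Clique} \cite{Karp}.

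The idea of forcing an agent to be matched by appending a highly unstable instance to its list is taken from \cite{GM}. Glitzner, Kwanashie and Manlove \cite[Theorem 3.5]{GKM} pass from perfect bipartite matchings to roommates in a similar way, using triangles, for a problem in which designated agents must not block. Cyclic preference tables are classical; the one on three agents underlies the unsolvable example of Gale and Shapley \cite{GS}. Finally, the padding agents in Section~\ref{sec:k} and the cut argument in Proposition~\ref{prop:cut} are from \cite{GM}.

\section{Structural Results}
\label{sec:structure}

We say that an instance $J$ \emph{extends} an instance $I$ if it is obtained from $I$ by adding agents (possibly none) and appending entries to the ends of lists.

\begin{lemma}
\label{lem:extend}
Let $J$ extend $I$, let $M$ be a matching of $J$, and let $M_I$ consist of the pairs of $M$ that are acceptable in $I$.
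\begin{enumerate}
    \item[(i)] A pair acceptable in $I$ blocks $M$ in $J$ if and only if it blocks $M_I$ in $I$. In particular, if $M$ is $k$-good, then so is $M_I$.
    \item[(ii)] An agent matched in $M_I$ has the same blocking pairs for $M$ in $J$ as for $M_I$ in $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
An agent matched to an appended entry prefers every original entry, just as it would if it were unmatched. This gives (i). An agent matched to an original entry prefers no appended entry, which with (i) gives (ii).
\end{proof}

For $k\geq 1$, let $Z_k$ be the instance on the agents $0,1,\dots,2k+2$ in which agent $j$ has the list
\[
j:\quad j+1\;\;\dots\;\;2k+2\;\;\;0\;\;\;1\;\;\dots\;\;j-1 .
\]
Thus each agent ranks the others in cyclic order, beginning with its successor.

\begin{prop}
\label{prop:cyclic}
The instance $Z_k$ has no $k$-good matching.
\end{prop}
\begin{proof}
The number of agents is odd, so any matching leaves someone unmatched. By cyclic symmetry, let this be agent $0$. Every other unmatched agent blocks with $0$. In a matched pair $\{i,j\}$ with $0<i<j$, agent $j$ prefers $0$ to $i$, and so blocks with $0$. Hence at least half of the other $2k+2$ agents block with $0$.
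\end{proof}

\section{Computational Intractability Results}

\subsection{Decision Problems}

We keep the problem names of \cite{GM}. Both problems belong to {\sf NP}, since the blocking pairs of a given matching can be listed in polynomial time.

\problem{$k$-Max-AlmostStable-Perfect-smi}{An {\sc smi} instance $I$.}{Does $I$ have a $k$-good perfect matching?}

\problem{$k$-Max-AlmostStable-sri}{An {\sc sri} instance $I$.}{Does $I$ have a $k$-good matching?}

\subsection{Hardness of Perfect Matchings in Bipartite Graphs}
\label{sec:smi}

\begin{theorem}
\label{thm:smi}
{\sc $1$-Max-AlmostStable-Perfect-smi} is {\sf NP}-complete, even when every list has length 3.
\end{theorem}
\begin{proof}
Let $B$ be an instance of {\sc (2,2)-e3-sat}. Arrange the four occurrences of each variable in a cycle with alternating signs, and write $s^+$ and $s^-$ for the successor and predecessor of an occurrence $s$. Two occurrences are then complementary exactly when one is the successor of the other. A \emph{selection} is a set $S$ consisting of one occurrence from each clause. It is \emph{consistent} if it never contains both $s$ and $s^+$. The literals of a selection can be made true together exactly when it is consistent. So $B$ is satisfiable if and only if it has a consistent selection.

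The instance $I$ has agents $q_C,z_C$ for each clause $C$, and agents $x_s,y_s$ for each occurrence $s$. For a clause $C=\{s_1,s_2,s_3\}$ and each $s\in C$, the lists are
\begin{align*}
x_s &:\; y_s\;\; y_{s^+}\;\; q_C & q_C &:\; x_{s_1}\;\; x_{s_2}\;\; x_{s_3}\\
y_s &:\; x_s\;\; x_{s^-}\;\; z_C & z_C &:\; y_{s_1}\;\; y_{s_2}\;\; y_{s_3}.
\end{align*}
This is an {\sc smi} instance, with the $x$ and $z$ agents on one side and the $y$ and $q$ agents on the other. It can be built in polynomial time.

\begin{claim}
\label{claim:yes}
If $B$ is satisfiable, then $I$ has a $1$-good perfect matching.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:yes}]
\renewcommand{\qedsymbol}{$\blacksquare$}
Take a consistent selection $S$. If $s$ is selected from $C$, match $x_s$ to $q_C$ and $y_s$ to $z_C$. If $s\notin S$, match $x_s$ to $y_s$. This matching is perfect. The agents of unselected occurrences have their first choices, so they do not block. This rules out every blocking pair containing $q_C$ or $z_C$. By consistency it also rules out every pair $\{x_s,y_{s^+}\}$. Only the pairs $\{x_s,y_s\}$ remain, and they are disjoint.
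\end{proof}

\begin{claim}
\label{claim:no}
If $I$ has a $1$-good matching that matches every $q_C$, then $B$ is satisfiable.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:no}]
\renewcommand{\qedsymbol}{$\blacksquare$}
From each clause $C$, select the occurrence $s$ for which $x_s$ is matched to $q_C$. Suppose that both $s$ and $s^+$ are selected. Then $x_s$ has its last choice, so it blocks with $y_s$, who ranks it first. It also blocks with $y_{s^+}$, whose top two choices $x_{s^+}$ and $x_s$ are both matched to $q$ agents. This is impossible in a $1$-good matching, so the selection is consistent.
\end{proof}

A perfect matching matches every $q_C$, so the two claims prove the theorem.
\end{proof}

The matching in Claim~\ref{claim:yes} is perfect for any selection, consistent or not. Hence $I$ always has a perfect matching, and the theorem also holds with ``maximum-cardinality'' in place of ``perfect''.

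\subsection{Hardness in General Graphs and Cliques}
\label{sec:sri}

Claim~\ref{claim:no} needs only that each $q_C$ is matched. The five-agent instance $Z_1$ enforces this.

\begin{theorem}
\label{thm:sri}
{\sc $1$-Max-AlmostStable-sri} is {\sf NP}-complete, both for lists of length at most 7 and for complete lists.
\end{theorem}
\begin{proof}
Extend $I$ to an instance $J$ as follows. For each clause $C$, take a copy $q_C^0,\dots,q_C^4$ of $Z_1$ in which $q_C^0=q_C$ and the other four agents are new. The four new entries of $q_C$ go after its three old ones, so all lists have length at most 7. Then extend $J$ to an instance $K$ with complete lists by appending all missing entries in any order. We show that
\begin{align*}
B\text{ is satisfiable}
&\;\Longrightarrow\; K\text{ has a $1$-good matching}\\
&\;\Longrightarrow\; J\text{ has a $1$-good matching}
\;\Longrightarrow\; B\text{ is satisfiable}.
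\end{align*}

For the first implication, take the matching of Claim~\ref{claim:yes} and add $\{q_C^1,q_C^2\}$ and $\{q_C^3,q_C^4\}$ for every $C$. In $J$, the agents of $I$ gain no blocking pair, by Lemma~\ref{lem:extend}(ii), and $q_C^1$ and $q_C^3$ have their first choices. The only possible new blocking pairs are therefore the pairs $\{q_C^2,q_C^4\}$, so the matching is $1$-good in $J$. As it is perfect, Lemma~\ref{lem:extend}(ii) shows that it is $1$-good in $K$.

The second implication is Lemma~\ref{lem:extend}(i).

For the third, let $M$ be a $1$-good matching of $J$. Each $q_C$ is matched to an $x$ agent. Otherwise no agent in its copy of $Z_1$ would be matched outside the copy, and $M$ would induce a $1$-good matching of $Z_1$, contrary to Proposition~\ref{prop:cyclic}. So $M_I$ matches every $q_C$, and it is $1$-good by Lemma~\ref{lem:extend}(i). By Claim~\ref{claim:no}, $B$ is satisfiable.
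\end{proof}

This completes the proof of the main result of \cite{GM}.

\subsection{Further Intractability Results}
\label{sec:k}

For a larger bound $k$, it suffices to give each selected $x$ agent $k-1$ more blocking pairs and to use $Z_k$ in place of $Z_1$.

\begin{theorem}
\label{thm:k}
Fix $k\geq 1$. Then {\sc $k$-Max-AlmostStable-Perfect-smi} is {\sf NP}-complete for lists of length at most $k+2$. Moreover, {\sc $k$-Max-AlmostStable-sri} is {\sf NP}-complete, both for lists of length at most $2k+5$ and for complete lists.
\end{theorem}
\begin{proof}
For each occurrence $s$ and each $1\leq i\leq k-1$, add to $I$ two agents with the lists
\[
u_s^i:\; x_s\;\; w_s^i \qquad\qquad w_s^i:\; u_s^i ,
\]
and insert the agents $u_s^i$ into the list of $x_s$ just before its last entry. The resulting instance $I_k$ is bipartite, and its lists have length at most $k+2$.

Both claims hold for $I_k$ with ``$k$-good'' in place of ``$1$-good''. For Claim~\ref{claim:yes}, add all pairs $\{u_s^i,w_s^i\}$ to the matching. The new blocking pairs are the pairs $\{x_s,u_s^i\}$ with $s\in S$, so the matching is $k$-good. For Claim~\ref{claim:no}, a selected $x_s$ blocks with all $k-1$ agents $u_s^i$, since they rank it first. If $s^+$ were selected too, then $y_s$ and $y_{s^+}$ would bring the count to $k+1$. This proves the first assertion.

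For the second, repeat the proof of Theorem~\ref{thm:sri} with $I_k$ and $Z_k$. The longest lists of $J$ are those of the agents $q_C$, of length $3+(2k+2)$. In the first implication, add the pairs $\{q_C^{2i-1},q_C^{2i}\}$ for $1\leq i\leq k+1$. The agents of $I_k$ gain no blocking pair, and the agents $q_C^{2i-1}$ have their first choices. So the $k+1$ agents $q_C^2,q_C^4,\dots,q_C^{2k+2}$ can block only with one another, and each is in at most $k$ blocking pairs. The rest of the proof is unchanged.
\end{proof}

\section{Very Short Preference Lists}
\label{sec:short}

We now find the exact list length at which {\sc $1$-Max-AlmostStable-sri} becomes hard. The easy side follows from the cut argument of \cite[Section 6.1]{GM}, which we recall.

\begin{prop}
\label{prop:cut}
Every {\sc sri} instance with lists of length at most $2k+1$ has a $k$-good matching, and one can be found in polynomial time.
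\end{prop}
\begin{proof}
Split the agents into two sides. While some agent has more than $k$ acceptable partners on its own side, move it across. Each move increases the number of acceptable pairs that cross, so the process ends after polynomially many moves. The crossing pairs form an {\sc smi} instance, and we compute a stable matching of it \cite{GS}. Only pairs within a side can block this matching, and each agent is in at most $k$ of them.
\end{proof}

For the hard side we need a substitute for $Z_1$ in which some list has room for a fourth entry. Let $H$ be the instance
\begin{align*}
h &:\; c\;\; d\;\; b\;\; a & a &:\; h\;\; d\;\; c & c &:\; a\;\; b\;\; h\;\; d\\
  &                        & b &:\; h\;\; c\;\; d & d &:\; c\;\; b\;\; a\;\; h.
\end{align*}

\begin{prop}
\label{prop:H}
The instance $H$ has no $1$-good matching.
\end{prop}
\begin{proof}
Given a matching $M$, we find an agent in two blocking pairs according to the partner of $h$.
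\begin{itemize}
    \item If $h$ is unmatched, it blocks with $a$ and $b$.
    \item If $\{h,a\}\in M$, then $h$ blocks with $b$. If $\{c,d\}\in M$, then $h$ also blocks with $c$. Otherwise one of $c,d$ is unmatched and blocks with $h$.
    \item Let $\{h,b\}\in M$. If $c$ is unmatched, it blocks with $h$ and $d$. If $\{c,d\}\in M$, then $c$ blocks with $h$ and $a$. If $\{c,a\}\in M$, then $d$ blocks with $h$ and $a$.
    \item If $\{h,c\}\in M$, then $c$ blocks with $b$. If $a$ is unmatched, then $c$ also blocks with $a$. Otherwise $\{a,d\}\in M$, and $b$ also blocks with $d$.
    \item If $\{h,d\}\in M$, then $d$ blocks with $a$. If $b$ is unmatched, then $d$ also blocks with $b$. Otherwise $\{b,c\}\in M$, and $a$ also blocks with $c$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}
\label{thm:four}
{\sc $1$-Max-AlmostStable-sri} is {\sf NP}-complete for lists of length at most 4. Every instance with lists of length at most 3 is a yes-instance.
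\end{theorem}
\begin{proof}
The second statement is Proposition~\ref{prop:cut}. For the first, extend the instance $I$ of Theorem~\ref{thm:smi}. For each clause $C$, add a copy of $H$ and two further agents with the lists
\[
r:\; q_C\;\; p\;\; a \qquad\qquad p:\; r .
\]
Put $r$ last on the list of $q_C$ and first on the list of $a$. All lists have length at most 4.

If $B$ is satisfiable, take the matching of Claim~\ref{claim:yes} and add $\{a,r\}$, $\{h,c\}$ and $\{b,d\}$ for each clause. The agents of $I$ gain no blocking pair, by Lemma~\ref{lem:extend}(ii). The agents $a$ and $h$ have their first choices, and $c$ prefers $h$ to $d$. The only possible new blocking pairs are the disjoint pairs $\{r,p\}$ and $\{b,c\}$, so the matching is $1$-good.

Conversely, let $M$ be $1$-good, and fix a clause $C$. Proposition~\ref{prop:H} forces $\{a,r\}\in M$. Then $r$ blocks with the unmatched agent $p$, so it cannot block with its first choice $q_C$. Hence $q_C$ is matched to an $x$ agent. Lemma~\ref{lem:extend}(i) and Claim~\ref{claim:no} now show that $B$ is satisfiable.
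\end{proof}

\section{Conclusion}
\label{sec:conclusion}

One bipartite construction, together with a cyclic preference table, accounts for the hardness of minimax almost-stability in all three settings. Table~\ref{table:results} compares the reductions.

\begin{table}[!ht]
\centering
\small
\caption{Reductions for $k=1$ from a formula with $m$ clauses, and hence $3m/4$ variables.}
\label{table:results}
\medskip
\begin{tabular}{lccccc}
\toprule
& \multicolumn{2}{c}{Glitzner and Manlove \cite{GM}} & \multicolumn{3}{c}{This paper}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-6}
Setting & agents & longest list & agents & longest list & theorem\\
\midrule
{\sc smi}, perfect matchings & $14m$ & 3 & $8m$ & 3 & \ref{thm:smi}\\
{\sc sri}, complete lists & $27m$ & complete & $12m$ & complete & \ref{thm:sri}\\
{\sc sri}, bounded lists & $18m$ & 10 & $12m$ & 7 & \ref{thm:sri}\\
& & & $15m$ & 4 & \ref{thm:four}\\
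\bottomrule
\end{tabular}
\end{table}

The concluding section of \cite{GM} conjectures that, for {\sc sri} with lists of length at most 7, the minimax problem is intractable although its optimum never exceeds 1. Theorem~\ref{thm:sri} confirms the intractability, assuming ${\sf P}\neq{\sf NP}$. The bound on the optimum is false, as $Z_1$ shows.

For $k\geq 2$ a small gap remains. By Proposition~\ref{prop:cut} and Theorem~\ref{thm:k}, the problem {\sc $k$-Max-AlmostStable-sri} is trivial for lists of length at most $2k+1$ and {\sf NP}-complete for lists of length at most $2k+5$. Is it already hard at length $2k+2$, as it is for $k=1$?

\end{document}
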